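# Disk Cover with Demands and Hard Capacities: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of serving points in the plane with as few of a given family of disks as possible. Each point has a demand, and each disk has a capacity and may be used once. Without capacities the problem has a PTAS. For unweighted set systems in which every element lies in at most $f$ sets, Saha and Khuller [ICALP 2012] showed that an $O(f)$ approximation survives the addition of hard capacities. We show that disks behave very differently.

With demands and capacities written in binary, unweighted capacitated disk cover on $n$ points and disks is NP-hard to approximate within $(\log n)^{1-\epsilon}$, for every $\epsilon>0$. It has no $o(\log n/\log\log n)$ approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The same bounds hold, with no capacities, for covering points by axis-parallel rectangles and by balls in $\mathbb R^3$. Thus the greedy algorithm is nearly optimal for these two classical problems.

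We complement this with a randomized $O(\log 2L)$ approximation that respects the hard capacities, where $L\le n$ is the number of distinct capacities after rounding down to powers of two. For unit demands the ratio is $O(\log\log n)$. Both ratios match the integrality gap of the natural LP.

## 1 Introduction

Set cover admits a logarithmic approximation and essentially nothing better [13, 14], so much work has gone into finding structure that makes it easier. Two kinds of structure stand out. One is bounded frequency, where each element belongs to at most $f$ sets. The other is geometry: covering points by disks in the plane even has a PTAS [17]. In applications, a set is a machine or an antenna and can serve only a limited load. This paper asks whether geometric structure still helps under such limits.

In *capacitated disk cover* we are given points and closed disks in the plane, $n$ objects in total. A point $a$ has a positive integer demand $d(a)$, and a disk $S$ has a positive integer capacity $k(S)$. All numbers are written in binary. We must choose a minimum number of disks and split each demand among the chosen disks that contain the point, so that no disk $S$ receives more than $k(S)$. A point of demand $d$ stands for $d$ parallel elements, like parallel edges in a multigraph. Capacities are *hard*: a disk may be chosen only once. They are called *soft* if copies may be bought freely. There are no weights.

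For arbitrary set systems with unit demands and hard capacities, Wolsey's greedy algorithm gives an $O(\log n)$ approximation [22]. Chuzhoy and Naor [11] showed that this cannot be improved even for weighted vertex cover, but that unweighted simple graphs admit a constant factor. Saha and Khuller [20] obtained an $O(f)$ approximation for unweighted multigraphs and hypergraphs. The ratio was lowered to $2f$ by Cheung, Goemans and Wong [10], and to $f$ by Kao [15] and Wong [23]. Kao's algorithm also allows demands. So for bounded frequency, unweighted hard capacities cost nothing in the ratio. For soft *uniform* capacities, Berman, Karpinski and Lingas [5] showed that the loss is an additive constant on any set system.

Much less is known for hard capacities in geometry. Bandyapadhyay, Bhowmick, Inamdar and Varadarajan [3] gave constant approximations for uniform or radius-monotone capacities when the balls may be slightly expanded. They noted that without expansion the best known ratio is $O(\log n)$, even in the plane, and that in three dimensions this is so even without capacities. Bandyapadhyay [2] asked for a constant approximation without expansion. For uncapacitated covering by axis-parallel rectangles, Pach and Tardos [18] proved an $\epsilon$-net lower bound that gives a logarithmic integrality gap. That bound limits only one LP. For rectangles and for balls in $\mathbb R^3$, the hardness results known to us give only constant factors; see Chan and Grant [8].

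*We show that capacitated disk cover with binary demands is almost as hard to approximate as general set cover, and we determine its approximability up to a factor of $O(\log\log n)$.*

### 1.1 Our Approach and Contributions

The standard hardness proofs for set cover use gadgets with unbounded VC-dimension, so they cannot be drawn with disks or rectangles. We therefore draw a larger instance whose optimum tracks that of the hard one.

We first produce hard covering instances in which the sets come in blocks of size $t$, and every element involves only two blocks. We then replace each set by $4^t$ rectangles. The rectangles belonging to a pair of blocks form a binary version of the Pach–Tardos family [18]. We adapt their argument of routing around chosen rectangles by bijections, and use it to decode any rectangle cover into $4^t$ solutions of the block instance. The key point is that each block is decoded *without knowing which other block it is paired with*. The blow-up is $2^{O(t)}$, so $t$ can be logarithmic.

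Capacities enter in the last step. A disk can imitate three sides of a rectangle, and its capacity supplies the fourth side. The view of capacities as priorities comes from Chakrabarty, Grant and Könemann [7].

Our algorithm shows that this extra side is all that capacities add, as far as the LP is concerned. At a cost of a constant times the LP value, we remove the hard capacities and are left with a priority covering problem. As in [20], each disk of large LP value creates one covering requirement, and we can afford a constant number of extra disks per requirement. The requirements in [20] are linear and ours are submodular. We handle them by combining a greedy prefix with concentration, a device also used by Bajpai, Chekuri and Kulkarni [1]. The priority problem is rounded by quasi-uniform sampling [9, 21], which was applied to priorities in [4, 9].

Our results are the following.

- Capacitated disk cover with binary demands is NP-hard to approximate within $(\log n)^{1-\epsilon}$. It is hard within $\Omega(\log n/\log\log n)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. This holds for hard and soft capacities, even if capacities may be exceeded by a factor of $n$ (Theorem 2).
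- The same bounds hold for uncapacitated, unweighted covering by axis-parallel rectangles (Theorem 1) and by balls in $\mathbb R^3$ (Corollary 1). Unless $\mathrm P=\mathrm{NP}$, the question of [2] thus has a negative answer from dimension three on.
- For disks with hard capacities we give a randomized $O(\log 2L)$ approximation. This is always $O(\log n)$, and it is $O(\log\log n)$ for unit demands (Theorem 3). The natural LP has a matching gap (Theorem 4).

Section 2 describes the reduction and Section 3 the algorithm. All proofs appear in the Appendix. Logarithms are to base 2, and $[t]=\{1,\dots,t\}$.

## 2 Hardness of Disk Cover with Capacities

We reduce from *label cover*. An instance is a bipartite graph with $N$ edges, a label set $[R]$ with $R\ge2$, and a nonempty relation $\Pi_e\subseteq[R]^2$ for each edge $e$. Its *value* is the largest fraction of relations that one labeling of the vertices satisfies. In a *projection* instance, each relation allows at most one right label for each left label. We say that a reduction from 3SAT has *soundness* $\delta$ if satisfiable formulas give value 1 and unsatisfiable formulas give value at most $\delta$.

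We use three known results, in which $s$ is the size of the formula.

- **(L1)** [14, 19] There is a constant $c_0>0$ such that, for every $r\ge1$, some reduction running in time $s^{O(r)}$ has $R\le7^r$ and soundness $2^{-c_0r}$.
- **(L2)** [16] There is a constant $c_1$ such that, for $1/s\le\delta\le1/2$, some reduction running in time $\mathrm{poly}(s,R)$ produces projection instances with $N\le\mathrm{poly}(s)$, $\log R\le\delta^{-c_1}$ and soundness $\delta$.
- **(L3)** [13] If a projection instance has value at most $\delta$, its $r$-fold parallel repetition has value at most $(4\delta)^{r/4}$. The repetition has $N^r$ edges and $R^r$ labels.

### 2.1 The Reduction

Fix an integer $t\ge3$ and let $D=\lceil\log R\rceil$. The reduction has four steps and runs in time $\mathrm{poly}(N,R,2^t)$.

**Step 1. Encoding labels by small sets.** We encode the labels with a standard disperser.

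**Lemma 1.** *In time $\mathrm{poly}(R,2^t)$ one can find sets $\Gamma(1),\dots,\Gamma(R)\subseteq[t]$, each of size at most $D$, such that every $I\subseteq[t]$ with $|I|\le t/2$ contains $\Gamma(c)$ for at most $t+1$ labels $c$.*

**Step 2. Building a two-block instance.** A *two-block instance* has $N$ left blocks and $N$ right blocks. For each left block $u$ and right block $v$, it specifies a family $\mathcal F_{uv}$ of *forbidden* proper subsets of $[2t]$. This family is closed under taking subsets and may be empty.

The *positions* of a left block are $1,\dots,t$, and those of a right block are $t+1,\dots,2t$. A solution picks a set $T_w$ of positions for each block $w$ so that
$$T_u\cup T_v\notin\mathcal F_{uv}\qquad\text{for all }u,v.$$
Its cost is $\sum_w|T_w|$. We denote the minimum cost by $\mathsf{OPT_B}$.

Given a label cover instance, we create $\deg(z)$ blocks for each vertex $z$, on the side of $z$. Let $u$ and $v$ be blocks of vertices $z$ and $z'$. We put $\Delta\subseteq[2t]$ in $\mathcal F_{uv}$ if, for some edge $e$ joining $z$ and $z'$, no pair $(c,c')\in\Pi_e$ satisfies
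$$\Gamma(c)\cup\bigl(t+\Gamma(c')\bigr)\subseteq\Delta .$$
This family is closed under subsets. It does not contain $[2t]$, because the relations are nonempty.

**Lemma 2.** *If the label cover instance has value 1, then $\mathsf{OPT_B}\le2ND$. If it has value at most $t^{-3}$, then $\mathsf{OPT_B}>Nt/8$.*

**Step 3. Lifting to rectangles.** Take any two-block instance. For strings $\alpha,\beta\in\{0,1\}^{2t}$, let $\Delta(\alpha,\beta)=\{i:\alpha_i\ne\beta_i\}$. We create a point $(u,v,\alpha,\beta)$ whenever $\Delta(\alpha,\beta)\in\mathcal F_{uv}$. Its horizontal and vertical coordinates are the words
$$(\alpha_{2t},\dots,\alpha_{t+1},\,u,\,\alpha_t,\dots,\alpha_1)\qquad\text{and}\qquad(\beta_1,\dots,\beta_t,\,v,\,\beta_{t+1},\dots,\beta_{2t}).$$
On each axis we number all possible words in lexicographic order by $1,\dots,W$, where $W=N4^t$. The words with a given prefix form an interval. Hence a horizontal prefix and a vertical prefix together define an axis-parallel rectangle.

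For each block $w$, each position $i$ of $w$ and each $\sigma\in\{0,1\}^{2t}$, we create a rectangle $B(w,i,\sigma)$ as follows.

| | Horizontal prefix | Vertical prefix |
|---|---|---|
| $w$ left | $(\sigma_{2t},\dots,\sigma_{t+1},w,\sigma_t,\dots,\sigma_i)$ | $(\sigma_1,\dots,\sigma_i)$ |
| $w$ right | $(\sigma_{2t},\dots,\sigma_i)$ | $(\sigma_1,\dots,\sigma_t,w,\sigma_{t+1},\dots,\sigma_i)$ |

**Observation 1.** *The point $(u,v,\alpha,\beta)$ lies in $B(w,i,\sigma)$ if and only if $w\in\{u,v\}$, $\alpha_i=\beta_i$, and $\sigma=(\beta_1,\dots,\beta_i,\alpha_{i+1},\dots,\alpha_{2t})$.*

There are $2Nt4^t$ rectangles and at most $N^216^t$ points. Let $\mathsf{OPT_R}$ be the minimum number of rectangles that cover all the points. The next lemma is the heart of the reduction.

**Lemma 3.** $\ \frac12\,4^t\,\mathsf{OPT_B}\le\mathsf{OPT_R}\le4^t\,\mathsf{OPT_B}$.

**Step 4. Replacing rectangles by capacitated disks.** Let $n$ be the total number of points and rectangles. Put $Q=8W^2$ and $K=n^4$. The point $(X,Y)$ becomes the point $(X,Q^{-Y})$ with demand $K^Y$. The rectangle $[X_1,X_2]\times[Y_1,Y_2]$, whose endpoints lie in $[W]$, becomes the disk
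$$\Bigl\{(\xi,h):\ \bigl(\xi-X_1+\tfrac12\bigr)\bigl(\xi-X_2-\tfrac12\bigr)+h^2+\tfrac1{16}Q^{Y_1}h\le0\Bigr\}\tag{1}$$
with capacity $nK^{Y_2}$. Since $W\le n$, all numbers have $\mathrm{poly}(n)$ bits.

**Lemma 4.** *The capacitated disk instance has a solution with $\mathsf{OPT_R}$ distinct disks in which no demand is split. Every solution uses at least $\mathsf{OPT_R}$ disks, even if it may buy copies, split demands, and exceed capacities by a factor of $n$.*

Lemmas 2–4 give a gap of $t/(32D)$. Choosing the parameters yields the following results.

**Theorem 1.** *Consider unweighted covering of points by axis-parallel rectangles, with $n$ points and rectangles in total.*

*(a) For every $\epsilon>0$, approximation within $(\log n)^{1-\epsilon}$ is NP-hard.*

*(b) For some constant $c>0$, there is no polynomial time $c\log n/\log\log n$ approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

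**Theorem 2.** *Statements (a) and (b) hold for capacitated disk cover with demands and capacities in binary. They hold for hard or soft capacities and for splittable or unsplittable demands, even if the algorithm may exceed capacities by a factor of $n$.*

The fourth side of the rectangle can also be supplied by a third dimension.

**Corollary 1.** *Statements (a) and (b) hold for unweighted, uncapacitated covering of points by balls of arbitrary radii in $\mathbb R^3$.*

## 3 Approximating Disk Cover with Hard Capacities

Let $L$ be the number of distinct values of $\lfloor\log k(S)\rfloor$. We round the natural relaxation below. The variable $x(S)$ indicates whether $S$ is chosen. The variable $y(a,S)$ is the fraction of the demand of $a$ sent to $S$, and it is fixed to zero when $a\notin S$.

$$\text{minimize }\sum_Sx(S)\tag{$\mathsf{LP_{DC}}$}$$
subject to
$$\sum_Sy(a,S)=1\qquad\forall a,\tag{2}$$
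$$\sum_ad(a)\,y(a,S)\le k(S)\,x(S)\qquad\forall S,\tag{3}$$
$$0\le y(a,S)\le x(S)\le1\qquad\forall a,S.\tag{4}$$

Let $(x,y)$ be an optimal solution and let $F$ be its value. Discard the disks with $x(S)=0$. It suffices to choose disks that admit a fractional assignment, since a maximum flow computation then gives an integral one.

### 3.1 Rounding Algorithm

**Step 1. Opening heavy disks.** Call a disk *heavy* if $x(S)\ge1/48$, and *light* otherwise. We open all heavy disks. There are at most $48F$ of them.

For a light disk $S$, put $q(a,S)=y(a,S)/(2x(S))$. By (3) and (4),
$$q(a,S)\le\tfrac12\qquad\text{and}\qquad\sum_ad(a)\,q(a,S)\le\tfrac12k(S).$$
Whenever a light disk $S$ is opened, in any step, the *first half* of its capacity is reserved for a $q(a,S)$ fraction of every point $a$. The *second half* is used only in Steps 3 and 4.

Let $\varepsilon(a)=\sum_{S\text{ light}}y(a,S)$. Call a point *heavy* if $\varepsilon(a)<1/6$, and *light* otherwise.

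**Step 2. Serving heavy points.** For a family $\mathcal C$ of light disks, let
$$s_{\mathcal C}(a)=\min\Bigl\{1,\sum_{S\in\mathcal C}q(a,S)\Bigr\}.$$
This is the fraction of $a$ that the first halves of $\mathcal C$ can serve. For a heavy disk $H$ and a heavy point $a$, put $w_H(a)=d(a)y(a,H)/(1-\varepsilon(a))$. Define
$$f_H(\mathcal C)=\sum_{a\text{ heavy}}w_H(a)\,s_{\mathcal C}(a),\qquad b_H=\sum_{a\text{ heavy}}w_H(a)\,\varepsilon(a).$$
The function $f_H$ is monotone and submodular. It measures how much load $\mathcal C$ takes off $H$.

**Lemma 5.** *If $f_H(\mathcal C)\ge b_H$ for every heavy disk $H$, then the heavy disks and the first halves of $\mathcal C$ can serve all heavy points.*

We form a random family $\mathcal C_0$ by including each light disk $S$ independently with probability $12x(S)$, and we open it. Then we repair each $H$ with $f_H(\mathcal C_0)<b_H$. Starting from the empty family, we repeatedly add a light disk that increases $f_H$ the most, until the value reaches $b_H$. We open these disks as well.

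**Lemma 6.** *Every repair terminates. For each heavy disk $H$, the expected number of disks opened to repair $H$ is at most 4.*

**Step 3. Filling light disks.** For a light point $a$, define its *price*
$$\pi(a)=\sum_{S\text{ light}}\frac{y(a,S)}{k(S)}.$$
Let $\kappa(a)$ be the largest number of the form $2^j$, $j\in\mathbb Z$, that is at most $1/(12\pi(a))$. A light disk $S$ is *eligible* for $a$ if $a\in S$ and $k(S)\ge\kappa(a)$.

Initially all demand of the light points is unassigned. Suppose that some light disk $S$ has not yet been filled and is eligible for at least $k(S)/2$ units of unassigned demand. Then we *fill* $S$: we open it and assign exactly $k(S)/2$ of these units to its second half. We repeat this until no such disk exists.

Let $\mathcal O$ be the family of filled disks. A light point $a$ with $\sum_{S\in\mathcal O}y(a,S)\ge1/24$ has $\sum_{S\in\mathcal O}q(a,S)\ge1$, because $x(S)<1/48$ for light disks. The first halves of $\mathcal O$ serve such a point completely. Call the other light points *residual*.

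**Lemma 7.** *We have $|\mathcal O|\le48F$. For every residual point, the $x$-values of its eligible disks outside $\mathcal O$ sum to at least $1/24$.*

**Step 4. Covering residual points.** We open light disks outside $\mathcal O$ so that each residual point has an eligible disk among them. The point sends its unassigned demand to the second half of that disk. This respects the capacities, since otherwise Step 3 would have filled the disk. The remaining task is therefore an uncapacitated one.

**Lemma 8.** *Step 4 can be carried out in randomized polynomial time with $O(F\log2L)$ disks in expectation.*

**Theorem 3.** *For unweighted disk cover with splittable demands and hard capacities, there is a randomized polynomial time algorithm that returns a feasible solution of expected size $O(\log2L)$ times the value of $\mathsf{LP_{DC}}$. The ratio is $O(\log n)$ in general and $O(\log\log n)$ for unit demands.*

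The Pach–Tardos construction [18], combined with Lemma 4, shows that no rounding of this LP does better.

**Theorem 4.** *The integrality gap of $\mathsf{LP_{DC}}$ is $\Omega(\log L)$ on a family of instances with $L\to\infty$. For unit demands it can be $\Omega(\log\log n)$.*

Two questions remain. A factor of $\log\log n$ separates Theorems 2 and 3. Also, Theorem 2 uses exponentially large demands. It does not rule out a constant approximation for unit demands and arbitrary capacities in the plane, although Theorem 4 shows that such an algorithm would need a stronger lower bound than $\mathsf{LP_{DC}}$.

# APPENDIX

## 4 Omitted Proofs of Section 2

### 4.1 Proof of Lemma 1

We choose the sets one at a time. Let $\nu(I)$ count the labels handled so far whose set lies in $I$, and put
$$\Phi=\sum_{I\subseteq[t],\ |I|\le t/2}2^{\nu(I)}.$$
Initially $\Phi\le2^t$.

Suppose the next set consisted of $D$ independent uniform samples from $[t]$. It would lie in a given $I$ with $|I|\le t/2$ with probability at most $2^{-D}\le1/R$. So $\Phi$ would grow by a factor of at most $1+1/R$ in expectation. By trying all subsets of $[t]$ of size at most $D$, we find one that does at least this well.

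After $R$ rounds, $\Phi\le e\,2^t<2^{t+2}$. Hence $\nu(I)\le t+1$ whenever $|I|\le t/2$. ∎

### 4.2 Proof of Lemma 2

Suppose a labeling satisfies all edges. Give each block of a vertex labeled $c$ the set $\Gamma(c)$ if it is a left block, and $t+\Gamma(c)$ if it is a right block. No union $T_u\cup T_v$ is forbidden, and the cost is at most $2ND$.

Conversely, take a solution of cost at most $Nt/8$. Call a block $w$ *large* if $|T_w|>t/2$. At most $N/4$ blocks are large. The *list* of a left block $u$ is $\{c:\Gamma(c)\subseteq T_u\}$, and the list of a right block $v$ is $\{c:t+\Gamma(c)\subseteq T_v\}$. By Lemma 1, a block that is not large has a list of size at most $t+1$.

Each vertex now independently picks one of its blocks uniformly. It then picks a uniform label from that block's list, or any label if the list is empty.

Consider a uniformly random edge $e$. Since a vertex $z$ has $\deg(z)$ blocks, the block picked by the left endpoint of $e$ is uniform among the $N$ left blocks. The same holds on the right. So with probability at least $3/4$, neither picked block is large. The union of their two sets is not forbidden, so their lists contain a pair from $\Pi_e$. This pair is selected with probability at least $(t+1)^{-2}$.

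The value of the instance is therefore at least $3/(4(t+1)^2)$, which exceeds $t^{-3}$ for $t\ge3$. ∎

### 4.3 Proof of Lemma 3

*Upper bound.* Given a solution $(T_w)$, choose $B(w,i,\sigma)$ for every $w$, every $i\in T_w$ and every $\sigma$. This uses $4^t\sum_w|T_w|$ rectangles.

Let $(u,v,\alpha,\beta)$ be a point. The set $\Delta(\alpha,\beta)$ is forbidden and $T_u\cup T_v$ is not. Since $\mathcal F_{uv}$ is closed under subsets, some $i\in T_u\cup T_v$ lies outside $\Delta(\alpha,\beta)$. Then $\alpha_i=\beta_i$, and by Observation 1 a chosen rectangle contains the point.

*Lower bound.* Let $\mathcal C$ be a cover. Write $\sigma^{\oplus i}$ for the string $\sigma$ with bit $i$ flipped. For each block $w$ and each position $i$ of $w$, define
$$g_{w,i}(\sigma)=\begin{cases}\sigma^{\oplus i}&\text{if }B(w,i,\sigma)\in\mathcal C\text{ or }B(w,i,\sigma^{\oplus i})\in\mathcal C,\\ \sigma&\text{otherwise.}\end{cases}$$
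Each $g_{w,i}$ is an involution, and hence a permutation, of $\{0,1\}^{2t}$. At most $2|\mathcal C|$ triples $(w,i,\sigma)$ have $g_{w,i}(\sigma)\ne\sigma$.

Fix a string $\omega\in\{0,1\}^{2t}$. We decode every block separately, always starting from $\omega$.

- For a left block $u$, apply $g_{u,t},g_{u,t-1},\dots,g_{u,1}$ in this order. Call the result $\alpha^u$, and put $T_u(\omega)=\Delta(\alpha^u,\omega)\subseteq\{1,\dots,t\}$.
- For a right block $v$, apply $g_{v,t+1},\dots,g_{v,2t}$ in this order. Call the result $\beta^v$, and put $T_v(\omega)=\Delta(\omega,\beta^v)\subseteq\{t+1,\dots,2t\}$.

We claim that $(T_w(\omega))_w$ is a solution of the two-block instance. Fix $u$ and $v$, and write $\alpha=\alpha^u$ and $\beta=\beta^v$. Then $\beta_j=\omega_j$ for $j\le t$, and $\alpha_j=\omega_j$ for $j>t$. Hence
$$\Delta(\alpha,\beta)=T_u(\omega)\cup T_v(\omega).$$

Suppose this set is forbidden. Then $(u,v,\alpha,\beta)$ is a point, so it lies in some $B(w,i,\sigma)\in\mathcal C$. By Observation 1, we have $w\in\{u,v\}$, $\alpha_i=\beta_i$, and
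$$\sigma=(\beta_1,\dots,\beta_i,\alpha_{i+1},\dots,\alpha_{2t})=(\beta_1,\dots,\beta_{i-1},\alpha_i,\dots,\alpha_{2t}).$$

Consider the string to which $g_{w,i}$ was applied during the decoding.

- If $w=u$, positions $i+1,\dots,t$ had already received their values in $\alpha$, and all other positions agreed with $\omega$. This is the first expression for $\sigma$.
- If $w=v$, positions $t+1,\dots,i-1$ had already received their values in $\beta$, and all other positions agreed with $\omega$. This is the second expression for $\sigma$.

In both cases $g_{w,i}$ was applied to $\sigma$. It flipped bit $i$, because $B(w,i,\sigma)\in\mathcal C$. No other map in the decoding of $w$ changes this bit. Thus $i\in T_w(\omega)\subseteq\Delta(\alpha,\beta)$, contradicting $\alpha_i=\beta_i$. This proves the claim.

For fixed $w$ and $i$, the input to $g_{w,i}$ is obtained from $\omega$ by a composition of permutations. As $\omega$ varies, this input takes every value exactly once. Therefore
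$$4^t\,\mathsf{OPT_B}\le\sum_\omega\sum_w|T_w(\omega)|=\bigl|\{(w,i,\sigma):g_{w,i}(\sigma)\ne\sigma\}\bigr|\le2|\mathcal C|.\qquad∎$$

### 4.4 Proof of Lemma 4

We first show that the disk (1) contains $(X,Q^{-Y})$ if and only if $X_1\le X\le X_2$ and $Y\ge Y_1$. Let
$$P=(X-X_1+\tfrac12)(X-X_2-\tfrac12),\qquad h=Q^{-Y}\in(0,\tfrac18].$$

If $X\notin[X_1,X_2]$, then $P>0$ and the point is outside the disk. Otherwise $-W^2/4\le P\le-1/4$, and there are two cases.

- If $Y\ge Y_1$, the expression in (1) is at most $-\frac14+\frac1{64}+\frac1{16}<0$.
- If $Y<Y_1$, it is at least $-W^2/4+Q/16=W^2/4>0$.

Given a rectangle cover, choose the corresponding disks. Assign each point entirely to the disk of one rectangle that covers it. A disk with parameter $Y_2$ receives at most $n$ points, each of demand at most $K^{Y_2}$. So its capacity is respected.

Conversely, consider a solution that may use copies, split demands, and exceed capacities by a factor of $n$. If it has more than $n$ disks, counting copies, we are done because $\mathsf{OPT_R}\le n$. Otherwise we claim that the corresponding rectangles form a cover.

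Suppose they miss $(X,Y)$. Then every chosen disk that contains the image of this point has $Y_2\le Y-1$. Together these disks can serve at most
$$n\cdot n\cdot nK^{Y-1}<K^Y$$
units. This is less than the demand of the point, a contradiction. ∎

### 4.5 Proof of Theorem 1

Start from a formula of size $s$, with $s$ sufficiently large. Reduce it to label cover with soundness at most $t^{-3}$, and apply Steps 1–3. By Lemmas 2 and 3, a satisfiable formula gives $\mathsf{OPT_R}\le2ND\,4^t$, and an unsatisfiable one gives $\mathsf{OPT_R}>Nt\,4^t/16$. So a $t/(32D)$ approximation decides satisfiability. Also $2t\le\log n=O(t+\log N)$.

*(a)* We may assume $\epsilon<1$. Take $t=\lceil\log s\rceil$ and apply (L2) with $\delta=t^{-\epsilon/(2c_1)}$. By (L3), a constant number of repetitions, depending only on $\epsilon$, brings the soundness below $t^{-3}$.

The resulting instance has $N=\mathrm{poly}(s)$ and $D=O(t^{\epsilon/2})$. In particular $R=s^{o(1)}$, so the whole reduction takes polynomial time. Moreover $\log n=\Theta(t)$. The gap is $\Omega(t^{1-\epsilon/2})$, which exceeds $(\log n)^{1-\epsilon}$ for large $s$.

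*(b)* Take $t=\lceil\log s\cdot\log\log s\rceil$ and apply (L1) with $r=\lceil(3/c_0)\log t\rceil$. Then $D=O(\log t)$ and $\log N=O(r\log s)=O(t)$. So $\log n=\Theta(t)$, and the gap is
$$\Omega(t/\log t)=\Omega(\log n/\log\log n).$$
The reduction takes time $2^{O(t)}=s^{O(\log\log s)}$. ∎

### 4.6 Proof of Theorem 2

Apply Step 4 to the instances of Theorem 1. This takes polynomial time and leaves $n$ unchanged. By Lemma 4, the optimum equals $\mathsf{OPT_R}$ in every variant listed in the theorem, with or without the capacity violation. Hence the gap is preserved. ∎

### 4.7 Proof of Corollary 1

Map the point $(X,Y)$ to $(X,Q^{-Y},Q^{Y-W-1})$. Map the rectangle $[X_1,X_2]\times[Y_1,Y_2]$ to the ball of all $(\xi,h,h')$ with
$$\bigl(\xi-X_1+\tfrac12\bigr)\bigl(\xi-X_2-\tfrac12\bigr)+h^2+h'^2+\tfrac1{16}Q^{Y_1}h+\tfrac1{16}Q^{W+1-Y_2}h'\le0.$$

If the point lies in the rectangle, the left side is at most $-\frac14+\frac2{64}+\frac2{16}<0$. If $X\notin[X_1,X_2]$, all terms are positive. If $X\in[X_1,X_2]$ but $Y\notin[Y_1,Y_2]$, the left side is at least $-W^2/4+Q/16>0$.

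So the incidences are preserved exactly, and Theorem 1 applies. ∎

## 5 Omitted Proofs of Section 3

### 5.1 Proof of Lemma 5

Send the fraction $s_{\mathcal C}(a)$ of each heavy point $a$ to the first halves of $\mathcal C$. Divide the rest among the heavy disks in the proportions $y(a,H)/(1-\varepsilon(a))$, which sum to 1 by (2). Since $f_H(\mathcal C)\ge b_H$, the load of $H$ is
$$\sum_{a\text{ heavy}}w_H(a)\bigl(1-s_{\mathcal C}(a)\bigr)\le\sum_{a\text{ heavy}}w_H(a)\bigl(1-\varepsilon(a)\bigr)=\sum_{a\text{ heavy}}d(a)\,y(a,H)\le k(H).\qquad∎$$

### 5.2 Proof of Lemma 6

Write $f=f_H$ and $b=b_H$. If $b=0$ there is no repair, so assume $b>0$.

For a heavy point $a$ we have $s_{\mathcal C_0}(a)\ge1-\prod_{S\in\mathcal C_0}(1-q(a,S))$. By independence,
$$\mathsf E[s_{\mathcal C_0}(a)]\ge1-\prod_{S\text{ light}}\bigl(1-12x(S)q(a,S)\bigr)\ge1-e^{-6\varepsilon(a)}\ge3\varepsilon(a).$$
The last step uses $6\varepsilon(a)<1$. Thus $\mathsf E[f(\mathcal C_0)]\ge3b$. In particular, the family of all light disks has value at least $b$, so the repair terminates.

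With a fixed rule for ties, the greedy sequence does not depend on $\mathcal C_0$. Let $j$ be its length. If $j=1$ we are done. Otherwise let $\mathcal G$ consist of its first $j-1$ disks, so that $f(\mathcal G)<b$. Define
$$g(\mathcal C)=f(\mathcal G\cup\mathcal C)-f(\mathcal G).$$
The function $g$ is monotone and submodular, with $g(\emptyset)=0$. It satisfies
$$f(\mathcal C)-b\le g(\mathcal C)\le f(\mathcal C).$$
Hence $\mu:=\mathsf E[g(\mathcal C_0)]\ge2b$.

By the greedy rule and submodularity, each of the first $j-1$ greedy gains is at least $g(\{S\})$, for every light disk $S$. These gains sum to less than $b$. So every marginal value of $g$ is at most $b/(j-1)$.

Submodularity also gives $\sum_S\bigl(g(\mathcal C)-g(\mathcal C\setminus\{S\})\bigr)\le g(\mathcal C)$. The Efron–Stein inequality [6, Chapter 3] now yields
$$\mathsf{Var}[g(\mathcal C_0)]\le\sum_S\mathsf E\Bigl[\bigl(g(\mathcal C_0)-g(\mathcal C_0\setminus\{S\})\bigr)^2\Bigr]\le\frac{b\mu}{j-1}.$$
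By Chebyshev's inequality,
$$\Pr[f(\mathcal C_0)<b]\le\Pr[g(\mathcal C_0)<\mu/2]\le\frac{4b}{(j-1)\mu}\le\frac2{j-1}.$$
The repair opens at most $j$ disks, and only in this event. Its expected cost is at most $2j/(j-1)\le4$. ∎

### 5.3 Proof of Lemma 7

Give each unit of demand of a light point $a$ the price $\pi(a)$. By (3), the total price is
$$\sum_{a\text{ light}}d(a)\pi(a)\le\sum_{S\text{ light}}\frac1{k(S)}\sum_ad(a)y(a,S)\le F.$$
If $S$ is eligible for $a$, then $k(S)\ge\kappa(a)>1/(24\pi(a))$. So filling $S$ assigns demand of total price at least
$$\frac{k(S)}2\cdot\frac1{24k(S)}=\frac1{48}.$$
No demand is assigned twice, and hence $|\mathcal O|\le48F$.

For any light point $a$,
$$\sum_{S\text{ light},\ k(S)<\kappa(a)}y(a,S)\le\kappa(a)\pi(a)\le\frac1{12}.$$
Since $\varepsilon(a)\ge1/6$, the disks eligible for $a$ carry $y$-mass at least $1/12$. If $a$ is residual, less than $1/24$ of this mass lies on $\mathcal O$. The second claim follows because $x(S)\ge y(a,S)$. ∎

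### 5.4 Proof of Lemma 8

We use the rounding theorem of Chan, Grant, Könemann and Sharpe [9], in the following form. The *trace* of an element on a family of sets is the subfamily of those sets that contain it.

*Let $\phi\ge2$. Suppose that for all $m,j\ge1$ and every family of $m$ sets in a set system, the elements have at most $\phi\,mj^2$ distinct traces of size at most $j$. Then any fractional cover can be rounded, in randomized polynomial time, to a cover whose expected size is $O(\log\phi)$ times the fractional size.*

For points and disks in the plane, the hypothesis holds with $\phi=O(1)$. This is the standard Clarkson–Shor bound [12] applied to the linear union complexity of disks.

Now consider the set system whose elements are the residual points. It has one set for each light disk outside $\mathcal O$, consisting of the residual points for which that disk is eligible.

Each $\kappa(a)$ is a power of two, so the condition $k(S)\ge\kappa(a)$ depends on $S$ only through $\lfloor\log k(S)\rfloor$. As $a$ varies, this condition selects at most $L$ different nonempty families of disks. Among points that select the same family, eligibility is ordinary containment in the disks of that family. So the hypothesis holds with $\phi=O(L)$.

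By Lemma 7, $24x$ is a fractional cover of this set system, of size at most $24F$. Rounding it gives the lemma. ∎

### 5.5 Proof of Theorem 3

By monotonicity, the disks opened in Step 2 satisfy the hypothesis of Lemma 5. So all heavy points are served. Steps 3 and 4 serve all light points.

These assignments are compatible. Heavy disks serve only heavy points. The first half of a light disk $S$ receives at most a $q(a,S)$ fraction of each point $a$, whether heavy or light. Its second half is used in Step 3 if $S\in\mathcal O$, and otherwise only in Step 4.

By Lemmas 6–8, the expected number of opened disks is at most
$$48F+12F+4\cdot48F+48F+O(F\log2L)=O(F\log2L).$$
The five terms count the heavy disks, the sample, the repairs, the filled disks and the disks of Step 4.

We always have $L\le n$. For unit demands we may first lower every capacity to at most $n$. This changes neither the feasible solutions nor, by (4), the LP. Then $L\le1+\log n$, and the ratio is $O(\log\log n)$. ∎

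### 5.6 Proof of Theorem 4

Take the two-block instance with $N=1$ in which the forbidden sets are the subsets of $[2t]$ of size at most $t$. Then $\mathsf{OPT_B}=t+1$. Apply Steps 3 and 4 of Section 2.1. By Lemmas 3 and 4, every solution of the resulting disk instance uses at least $(t+1)4^t/2$ disks.

For each point $(u,v,\alpha,\beta)$, the strings $\alpha$ and $\beta$ agree in at least $t$ positions. By Observation 1, the point lies in at least $t$ rectangles. Set $x(S)=1/t$ for all $2t4^t$ disks, and divide each demand equally among the disks of $t$ rectangles that contain the point.

A disk with parameter $Y_2$ then receives at most $nK^{Y_2}/t=k(S)x(S)$ units. So this solution is feasible for $\mathsf{LP_{DC}}$, and its value is $2\cdot4^t$. The gap is at least $(t+1)/4$. The rectangles have $4^t$ distinct values of $Y_2$, so $L=4^t$ and the gap is $\Omega(\log L)$.

For unit demands, replace each point $a$ by $d(a)$ coincident points of demand 1. This changes neither the optimum nor the LP value. Since $K=2^{O(t)}$ and $W=4^t$, the new instance has $n'\le2^{O(t4^t)}$ objects. Hence the gap is $\Omega(\log\log n')$. ∎
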